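# The maximum principle for the optimal state in flux-corrected discretizations of a transport control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a box-constrained tracking problem for the transport equation with an enclosed incompressible flow in a convex polygon. Its optimal state stays within the range of the initial value and the desired state. We ask whether this remains true when the state and the co-state are discretized by the backward Euler method and algebraic flux correction (AFC), so that each obeys a discrete maximum principle. The answer is negative for every limiter that enforces the usual local bounds.

Let $T$ be the final time, $\lambda$ the regularization parameter and $\theta=T/\sqrt\lambda$. As the mesh size $h$ and the time step $k$ tend to zero, the largest factor by which the discrete state can exceed the maximum norm of the data, over all such flows, tends to $2\sec\theta-1$ if $\theta<\pi/2$, and to infinity otherwise. The extremal flows depend on the mesh. Overshoots also persist for fixed flows, with mesh-dependent data and no boundary condition. The factor is at least $2-\operatorname{sech}\theta-o(1)$ for a flow that starts from rest at time $T/2$ if $k\simeq h$, and it stays away from $1$ for every nonzero steady flow if the mass matrix is lumped.

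Finally, we replace the co-state $p$ by $y-p/(T-t)$. The AFC scheme for the new pair preserves the range of the data for all $h,k,\lambda$. With lumped mass it converges with order $h^{1/2}+k$ when the exact pair lies in $W^{2,\infty}$.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, $T,\lambda>0$ and $u_a<0<u_b$. We study the problem

$$\min_{u_a\le u\le u_b}\ \frac12\int_0^T\big(\|y-y_d\|_{L^2}^2+\lambda\|u\|_{L^2}^2\big)\,dt\tag{1.1}$$

subject to

$$y_t+\mathbf b\cdot\nabla y=u\ \text{ in }\Omega\times(0,T),\qquad y(\cdot,0)=y^0.\tag{1.2}$$

The velocity $\mathbf b$ is always Lipschitz on $\overline\Omega\times[0,T]$, divergence-free and tangent to $\partial\Omega$. This is the vanishing-diffusion limit, with distributed control and no reaction or source, of the problem treated by Pervolianakis [11].

AFC schemes [2, 3, 9] are used to keep the solution of a transport equation within its physical bounds. They were applied to elliptic control problems in [1, 4]. In the parabolic scheme of [11], the state and the co-state have separate limiters, and each satisfies a local and a global discrete maximum principle (DMP) [11, Theorems 3.1 and 3.2].

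These principles are conditional. The one for the state assumes a sign of the control, and the one for the co-state assumes a sign of the tracking error. Both signs are outputs of the computation. The closest work on the coupled system that we know is that of Jeong, Lee and Liu [8]. They state bounds in terms of $y_d$ for a linear monotone scheme and an elliptic problem, but the proof of their Theorem 3.6 also starts from an assumed sign of the tracking error. Other obstructions for adjoints of nonoscillatory schemes are given in [12].

We therefore ask what the two DMPs imply for the discrete optimal state in terms of the data alone.

### 1.1. Optimality conditions

Write $D=\partial_t+\mathbf b\cdot\nabla$, and let $\Pi$ be the projection onto $[u_a,u_b]$. The unique solution of (1.1)–(1.2) is characterized by

$$Dy=u,\qquad -Dp=y-y_d,\qquad p(\cdot,T)=0,\qquad u=\Pi(-p/\lambda),\tag{1.3}$$

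see [10]. A classical truncation argument gives a maximum principle with no sign assumption.

**Lemma 1.1.** *If $y^0$ and $y_d$ take values in an interval $[\underline m,\overline m]$, then so does the optimal state.*

*Proof.* Let $\tilde y$ be the truncation of $y$ to this interval. Along characteristics, $D\tilde y$ equals $u$ or $0$ almost everywhere, so it is an admissible control. Since $|\tilde y-y_d|\le|y-y_d|$, its cost is not larger. Uniqueness gives $\tilde y=y$. ∎

### 1.2. Finite element method

We use continuous piecewise linear functions on a triangulation of mesh size $h$, with nodes $x_i$ and nodal basis $\phi_i$. Problem (1.2) needs no boundary condition, so we allow two choices of the space $S_h$: the *full space*, and the *Dirichlet space* of functions vanishing on $\partial\Omega$, which is used in [11]. A node is *free* if $\phi_i\in S_h$. We set

$$m_{ij}=(\phi_i,\phi_j),\qquad m_i=(1,\phi_i),\qquad \tau_{ij}=(\mathbf b\cdot\nabla\phi_j,\phi_i).$$

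The matrix $\mathbf T=(\tau_{ij})$, indexed by all nodes, is skew-symmetric with zero row sums. Further, $k=T/N$, $t^n=nk$, $\mathbf b^n=\mathbf b(\cdot,t^n)$, $\kappa=\lambda^{-1/2}$ and $\theta=\kappa T$.

### 1.3. Contributions and outline of the paper

Section 2 describes the class of limiters. It includes those of [11].

In Section 3 we find the best constant in the maximum-norm bound of the discrete state by the data, uniformly in the velocity. As $h,k\to0$ it tends to

$$\Lambda=\begin{cases}2\sec\theta-1,&\lambda>4T^2/\pi^2,\\ \infty,&\lambda\le4T^2/\pi^2,\end{cases}\tag{1.4}$$

whereas the constant for the exact solution is $1$. No limiter in the class improves on (1.4). The velocities that attain it are large and are not resolved by the mesh.

In Section 4 we fix the velocity and work in the full space. We obtain overshoots that do not vanish under refinement in two cases: flows that start from rest, when $k\simeq h$, and all nonzero steady flows, when the mass is lumped. The overshooting solutions also minimize the discretized cost, so the discretize-then-optimize approach has the same defect. The cause is numerical diffusion. It erases a narrow peak at no cost, and the control, anticipating this, raises the background while the peak is still there.

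In Section 5 we rewrite (1.3), including the control constraints, as a cooperative system, and show that its AFC discretization satisfies the discrete analogue of Lemma 1.1.

## 2. Algebraic flux correction

### 2.1. Mesh assumptions

**Assumption 2.1.** *The triangulations are conforming, shape regular and quasi-uniform.*

Thus $m_i\simeq h^2$, each node has a bounded number of neighbours $j\sim i$, and $|\tau_{ij}|\le Ch\|\mathbf b\|_{L^\infty(\omega_i)}$, where $\omega_i=\operatorname{supp}\phi_i$.

### 2.2. Correction factors

Put $l_{ij}=|\tau_{ij}|-\tau_{ij}\ge0$. We say that $V\in S_h$ is obtained from $W\in S_h$ by an *AFC step with velocity $\mathbf b$ and load $r$* if, at all free nodes,

$$m_i(V_i-W_i)+k\sum_{j\sim i}l_{ij}(V_i-V_j)=kr_i+k\bar f_i+\bar g_i.\tag{2.1}$$

Here, with $\delta=V-W$,

$$\bar f_i=\sum_{j\sim i}\mathfrak a_{ij}|\tau_{ij}|(V_i-V_j),\qquad \bar g_i=\sum_{j\sim i}\mathrm a_{ij}m_{ij}(\delta_i-\delta_j).$$

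**Assumption 2.2.** *The factors $\mathfrak a_{ij},\mathrm a_{ij}\in[0,1]$ are symmetric in $i,j$, and $\bar f,\bar g$ depend continuously on $(V,W)$. For a fixed $\gamma$, at all free nodes,*

$$V_i^{\min}-V_i\le\frac{\bar f_i}{\gamma\sum_{j\sim i}|\tau_{ij}|}\le V_i^{\max}-V_i,\qquad V_i^{\min}-V_i\le\frac{\bar g_i}{\gamma m_i}\le V_i^{\max}-V_i,$$

*where $V_i^{\min},V_i^{\max}$ are the extrema of $V$ on $\omega_i$. The first condition is void if its denominator vanishes.*

This covers the limiter of [3] as used in [11, Definition 3.1], as well as the linear low-order scheme. We speak of *lumped mass* when $\mathrm a_{ij}=0$. Assumptions 2.1 and 2.2 hold throughout, and the state and the co-state may use different limiters.

### 2.3. Auxiliary results

The first part of the next lemma is the usual local extremum diminishing form of the scheme, cf. [7, 9].

**Lemma 2.1.** *An AFC step has a solution. Every solution has the following properties.*

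*(i) There are weights $w_{ij}\ge kl_{ij}$ such that*

$$m_i(V_i-W_i)+\sum_{j\sim i}w_{ij}(V_i-V_j)=kr_i,\qquad \sum_{j\sim i}w_{ij}\le Cm_i\Big(\frac kh\|\mathbf b\|_{L^\infty(\omega_i)}+1\Big).\tag{2.2}$$

*For lumped mass the term $1$ can be omitted.*

*(ii) $\|V\|_\infty\le\|W\|_\infty+k\max_i|r_i|/m_i$.*

*(iii) If $\mathbf b=0$, then $\|V-W\|_{L^2}\le Ck\max_i|r_i|/m_i$.*

*Proof.* By Assumption 2.2, each of $\bar f_i,\bar g_i$ is a nonnegative multiple of $V_j-V_i$ for a neighbour $j$ at which a local extremum is attained. The multiples are at most $\gamma\sum_j|\tau_{ij}|$ and $\gamma m_i$. This gives (i), and (ii) follows by evaluating (2.2) at an extremum of $V$. For (iii), multiply (2.1) by $\delta_i$, sum, and use

$$\sum_im_i\delta_i^2-\sum_{i<j}m_{ij}(\delta_i-\delta_j)^2=\|\delta\|_{L^2}^2.$$

For existence, multiply $\bar f,\bar g$ by a parameter in $[0,1]$. The bound (ii) persists, and at parameter $0$ the system is linear and nonsingular. The Brouwer degree gives a solution. ∎

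The step is conservative. If (2.1) is summed over a set of free nodes, the $\bar g$-terms cancel except on edges leaving the set. The convective terms, including $\bar f$, cancel entirely if $\tau_{ij}=0$ on those edges. In the full space, therefore, $\sum_im_i(V_i-W_i)=k\sum_ir_i$.

## 3. Fully-discrete scheme

Let $r_i(f)=(f,\phi_i)$, as in [11], or $r_i(f)=m_if(x_i)$. Our results hold for both choices. Given $y^0,y_d^1,\dots,y_d^N\in S_h$, we set $Y^0=y^0$, $P^N=0$ and require, for $n=1,\dots,N$, that

$$\begin{aligned}&Y^n\text{ is obtained from }Y^{n-1}\text{ with velocity }\mathbf b^n\text{ and load }r(U^n),\\&P^{n-1}\text{ is obtained from }P^n\text{ with velocity }-\mathbf b^n\text{ and load }r(Y^n-y_d^n),\\&U^n=\Pi(-P^{n-1}/\lambda).\end{aligned}\tag{3.1}$$

The controls are bounded, so the degree argument of Lemma 2.1, with $U^n$ also multiplied by the parameter, shows that (3.1) has a solution. We do not use uniqueness. The data have *size* $\rho$ if $\|y^0\|_\infty\le\rho$ and $\|y_d^n\|_\infty\le\rho$ for all $n$.

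### 3.1. Auxiliary results

**Lemma 3.1.** *Let $0<(N+\frac12)\vartheta<\pi/2$ and $a\ge0$. For $1\le n\le N$ put*

$$E_n=\frac{\cos((N+\frac12-n)\vartheta)}{\cos((N+\frac12)\vartheta)},\qquad(\mathcal GA)_n=4\sin^2\frac\vartheta2\,\sum_{l=1}^N\min(n,l)A_l.$$

*If $A\in[0,\infty)^N$ and $A\le a+\mathcal GA$, then $A\le aE$. If $A\in[0,\infty]^N$ and $A\ge a+\mathcal GA$, then $A\ge aE$.*

*Proof.* Extending the formula, we have $E_0=1$, $E_{N+1}=E_N$ and $2E_n-E_{n-1}-E_{n+1}=4\sin^2(\vartheta/2)E_n$. Hence $E=1+\mathcal GE$. At an index where $A_n/E_n$ attains its maximum $s$, the first hypothesis gives $sE_n\le a+s(E_n-1)$, so $s\le a$. For the second claim use the minimum. ∎

Next we show that one step with a suitable velocity averages over prescribed regions, whatever the limiter. The proof uses the greedy construction of a triangular cactus, known from graph theory [5].

**Lemma 3.2.** *Let $\mathcal D_1,\dots,\mathcal D_m\Subset\Omega$ be disjoint polygonal domains and let $h$ be small. Given $k,C_1,\delta_0>0$, there is $\psi\in C_c^\infty(\Omega)$, supported in triangles contained in these domains, with the following property. If $V$ is obtained from $W$ by a step with velocity $\pm\operatorname{curl}\psi$, and $|V_i|,|W_i|,|r_i|/m_i\le C_1$, then in each $\mathcal D_l$ the values of $V$ at the nodes with $\operatorname{dist}(x_i,\partial\mathcal D_l)>h$ differ by at most $\delta_0$.*

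*Proof.* We describe the construction in one domain $\mathcal D$ and repeat it in the others. For small $h$ the set $\mathcal D'=\{x\in\mathcal D:\operatorname{dist}(x,\partial\mathcal D)>h\}$ is connected. The family $\mathcal F$ of triangles meeting $\mathcal D'$ lies in $\mathcal D$ and is connected through edges.

Select one triangle of $\mathcal F$ and mark its vertices. As long as some triangle of $\mathcal F$ has exactly one marked vertex, select it and mark the other two. At the end, a triangle with two unmarked vertices would have three. So would its edge neighbours in $\mathcal F$, and hence all of $\mathcal F$, which is impossible. Thus every unmarked node in $\mathcal D'$ has only marked neighbours.

Let $\psi_K\ge0$ be a nonzero smooth bump supported in the interior of a triangle $K$ with vertices $x_a,x_b,x_c$. Integration by parts shows that the convection matrix $\mathbf T_K$ of $\operatorname{curl}\psi_K$ acts by

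$$(\mathbf T_KV)_a=c_K(V_b-V_c)\quad\text{and cyclically},\qquad c_K=\pm\frac1{2|K|}\int_K\psi_K\ne0.$$

Let $\psi_1$ be the sum of the bumps of the selected triangles, and $\mathbf T_1$ its matrix. If $\mathbf T_1V=0$, the equations at the two vertices marked last show that $V$ is constant on the last triangle. Removing that triangle and continuing, we find that $V$ is constant on the marked nodes.

Let $\psi_2$ contain one bump for each unmarked node in $\mathcal D'$, placed in a triangle at that node. We take $\psi=A\psi_1+\sqrt A\,\psi_2$ with $A$ large. In what follows, constants may depend on $h,k,C_1$, but not on $A$ or on the correction factors.

With $\varepsilon_{ij}=(1-\mathfrak a_{ij})|\tau_{ij}|=O(A)$, equation (2.1) reads

$$(\mathbf TV)_i+\sum_j\varepsilon_{ij}(V_i-V_j)=O(1).$$

Multiplying by $V_i$ and summing gives $\sum_{i<j}\varepsilon_{ij}(V_i-V_j)^2=O(1)$. Hence $\varepsilon_{ij}|V_i-V_j|=O(\sqrt A)$, and so $\mathbf T_1V=O(A^{-1/2})$. The marked values therefore differ by $O(A^{-1/2})$.

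At an unmarked node of $\mathcal D'$ we have $\sum_jl_{ij}\ge c\sqrt A$. By (2.2), $V_i$ is within $O(A^{-1/2})$ of a convex combination of marked values. ∎

### 3.2. The sharp bound for the state

**Theorem 3.1.** *Let $S_h$ be either space, and let $\Lambda$ be given by (1.4).*

*(i) If $\theta<\pi/2$, there are $k_0,C$, depending only on $T$ and $\lambda$, such that for $k\le k_0$ every solution of (3.1) with data of size $\rho$ satisfies*

$$\max_n\|Y^n\|_\infty\le(\Lambda+Ck)\rho.$$

*(ii) Let $1\le\Lambda'<\Lambda$ and $0<T(\Lambda'+1)\rho\le\lambda\min(-u_a,u_b)$. For all sufficiently small $h$ and $k$ there are data of size $\rho$ and a velocity $\mathbf b=\operatorname{curl}\psi$, $\psi\in C_c^\infty(\Omega\times(0,T))$, both independent of the limiters, such that every solution of (3.1) satisfies*

$$\max_n\|Y^n\|_\infty>\Lambda'\rho.$$

*Proof.* (i) Put $A_n=\|Y^n\|_\infty+\rho$. Lemma 2.1(ii) gives $\|P^{n-1}\|_\infty\le k\sum_{l\ge n}A_l$. Since $|U^n|\le|P^{n-1}|/\lambda$, it also gives

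$$A_n\le2\rho+\kappa^2k^2\sum_{l=1}^N\min(n,l)A_l.$$

Apply Lemma 3.1 with $2\sin(\vartheta/2)=\kappa k$. Then $A_n\le2\rho E_N$, and $E_N=\sec\theta+O(k)$.

(ii) We build a system of ordinary differential equations whose solution exceeds $\Lambda'$, and then realize it as a limit of (3.1).

*Step 1: towers.* A *tower* of depth $d$ consists of horizontal strips $\ell=0,\dots,d$ of width $1$ and height $\epsilon^\ell$, stacked in this order. Strip $\ell$ is cut into $2^{d-\ell}$ equal half-open rectangles, called *cells*. We rescale the tower so that it lies compactly in $\Omega$. Each cell above the bottom strip rests on two *parents*, and its area is $2\epsilon$ times that of each parent.

Let $t_j=jT/J$. A *configuration* assigns constants $y^0,y_d\in[-1,1]$ to every cell. It also assigns to each $t_j$, $0<j<J$, a family of disjoint pairs $(R,R')$, where $R'$ is a parent of $R$. We say that these pairs are *mixed* at $t_j$. On each cell consider

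$$y'=\kappa q,\qquad q'=\kappa(y-y_d),\qquad y(0)=y^0,\qquad q(T)=0.\tag{3.2}$$

The solutions are continuous, except that for a pair mixed at $t_j$

$$\begin{aligned}y_R(t_j+)=y_{R'}(t_j+)&=\frac{2\epsilon\,y_R(t_j-)+y_{R'}(t_j-)}{1+2\epsilon},\\ q_R(t_j-)=q_{R'}(t_j-)&=\frac{2\epsilon\,q_R(t_j+)+q_{R'}(t_j+)}{1+2\epsilon}.\end{aligned}\tag{3.3}$$

This is a finite-dimensional linear problem that also makes sense for $\epsilon=0$. In that case a parent is unaffected by the cell above it. The problem can then be solved from the bottom up, on subintervals with $y$ prescribed at the left end and $q$ at the right end. Each of these two-point problems is uniquely solvable. Hence (3.2)–(3.3) is uniquely solvable for small $\epsilon$, and its solution is continuous in $\epsilon$.

*Step 2: a recursion.* Let $\epsilon=0$ and

$$\mathsf c=\frac{\cosh(\theta/J)}{\cosh(2\theta/J)}\in(0,1),\qquad\mathsf s=\frac{\sinh(\theta/J)}{\cosh(2\theta/J)}.$$

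Solving (3.2) on $(t_{j-1},t_{j+1})$ with $y_d=1$, $y(t_{j-1}+)=y_-$ and $q(t_{j+1}-)=q_+$ gives

$$y(t_j)=\mathsf cy_-+\mathsf sq_++1-\mathsf c,\qquad q(t_j)=\mathsf cq_++\mathsf s(1-y_-).\tag{3.4}$$

Define $a_0^d=1$ and $\beta_J^d=0$ for all $d$. For $0<j<J$ define $a_j^0=\beta_j^0=0$ and

$$a_j^d=\mathsf ca_{j-1}^{d-1}+\mathsf s\beta_{j+1}^{d-1}+1-\mathsf c,\qquad\beta_j^d=\mathsf c\beta_{j+1}^{d-1}+\mathsf s(a_{j-1}^{d-1}+1).$$

We claim that for $0<j<J$ there is a configuration of depth $d$ whose top cell is not mixed at $t_j$ and has $y(t_j)=a_j^d$. We also claim that there is such a configuration with $q(t_j)=\beta_j^d$. Changing the sign of all data then gives the opposite values.

For $d=0$ take zero data. For $d\ge1$, the top cell rests on two towers of depth $d-1$. Give it $y_d=1$ and proceed as follows.

- In the left tower use a configuration with $y(t_{j-1})=\pm a_{j-1}^{d-1}$, and mix its top cell with ours at $t_{j-1}$. If $j=1$, give our cell $y^0=\pm1$ instead.
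- In the right tower use a configuration with $q(t_{j+1})=\beta_{j+1}^{d-1}$, and mix its top cell with ours at $t_{j+1}$. If $j=J-1$, use $q(T)=0$ instead.

All unspecified data are zero. The pairs mixed at any one time are disjoint, by the induction hypothesis. By (3.4), the upper sign produces $a_j^d$ and the lower sign produces $\beta_j^d$.

*Step 3: growth.* The sequences increase with $d$. Let $a_j,\beta_j\in[0,\infty]$ be their limits, and put $A_j=a_j+1$. Then

$$A_0=2,\qquad A_j\ge\mathsf cA_{j-1}+\mathsf s\beta_{j+1},\qquad\beta_j=\mathsf c\beta_{j+1}+\mathsf sA_{j-1}.$$

Unrolling these relations gives

$$A_j\ge2\mathsf c^J+(\mathsf c^J\mathsf s)^2\sum_{l=1}^{J-2}\min(j,l)A_l,\qquad1\le j\le J-2.$$

As $J\to\infty$, we have $\mathsf c^J\to1$ and $J\mathsf s\to\theta$. Choose $0<\theta'<\min(\theta,\pi/2)$ with $2\sec\theta'-1>\Lambda'$, and put $\vartheta=\theta'/(J-\frac32)$. For large $J$ we have $2\sin(\vartheta/2)\le\mathsf c^J\mathsf s$. Lemma 3.1, with $J-2$ in place of $N$, yields

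$$A_{J-2}\ge2\mathsf c^J\cos(\vartheta/2)\sec\theta'>\Lambda'+1.$$

We now fix $J$, then $d$, then $\epsilon>0$, and a configuration whose top cell satisfies $y(t_{J-2})>\Lambda'$.

*Step 4: realization.* Give $y^0$ and $y_d^n$ the nodal values of the configuration multiplied by $\rho$, and the value $0$ outside the tower. Let $n_j$ be the index with $t^{n_j-1}<t_j\le t^{n_j}$. At $t^{n_j}$ take the velocity of Lemma 3.2 for the interiors of the unions $R\cup R'$ of the pairs mixed at $t_j$, with

$$\delta_0=h\rho,\qquad C_1=(1+T+T/\lambda)(\Lambda'+1)\rho.$$

At all other time levels take $\mathbf b^n=0$, and interpolate the stream function smoothly in time.

Suppose that along a sequence $h,k\to0$ there are solutions with $\max_n\|Y^n\|_\infty\le\Lambda'\rho$. Then $\|P^n\|_\infty\le T(\Lambda'+1)\rho$. So the constraints are inactive and the bounds required in Lemma 3.2 hold. Let $y_R^n$ and $q_R^n$ be the $m_i$-weighted means of $Y^n/\rho$ and $-\kappa P^n/\rho$ over the nodes of a cell $R$.

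Only $O(h^{-1})$ edges leave $R$. Hence

$$\Big|\sum_{x_i\in R}\bar g_i\Big|\le Ch^{1/2}\|V-W\|_{L^2},\qquad\sum_{x_i\in R}r_i(f)=\sum_{x_i\in R}m_if_i+O(h)\|f\|_\infty\quad(f\in S_h).$$

In a step with $\mathbf b^n=0$, Lemma 2.1(iii) therefore gives

$$\frac{y_R^n-y_R^{n-1}}k=\kappa q_R^{n-1}+O(h^{1/2}),\qquad\frac{q_R^n-q_R^{n-1}}k=\kappa(y_R^n-y_{d,R})+O(h^{1/2}),$$

where $y_{d,R}$ is the value in the configuration.

In step $n_j$, conservation shows that the means over each mixed pair, and over each unmixed cell, change by $o(1)$. By Lemma 3.2, the two cells of a mixed pair have equal means of $Y^{n_j}$, and equal means of $P^{n_j-1}$, up to $O(h)$.

By the Arzelà–Ascoli theorem, a subsequence of the means converges on each $(t_{j-1},t_j)$ to a solution of (3.2)–(3.3). This solution satisfies $|y|\le\Lambda'$, which contradicts Step 3. ∎

**Remark 3.1.** In [11] the term $k(\mu\mathbf S+\sigma\mathbf M_L)V$ is added to the left side of (2.1), where $\mu$ and $\sigma$ are the diffusion and reaction coefficients. The stiffness matrix $\mathbf S$ has nonpositive off-diagonal entries on the meshes used there. Lemma 2.1(ii) survives, so part (i) holds for all $\mu,\sigma\ge0$. On a fixed mesh the solutions are bounded, and their limits as $\mu,\sigma\to0$ solve (3.1). So part (ii) holds for all sufficiently small $\mu,\sigma>0$, with smallness depending on the discretization. Thus (1.4) is also the best constant for that scheme uniformly in $\mathbf b,\mu,\sigma$.

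## 4. Overshoots for a fixed velocity field

In this section $S_h$ is the full space, and $0<2T\rho\le\lambda\min(-u_a,u_b)$.

### 4.1. Solutions with a spatially constant co-state

Given numbers $e^n\in[-\rho,\rho]$, let $\varphi^n$ solve

$$\varphi^n-\lambda k^{-2}(\varphi^{n+1}-2\varphi^n+\varphi^{n-1})=e^n\quad(1\le n\le N),\qquad\varphi^0=-\rho,\quad\varphi^{N+1}=\varphi^N.\tag{4.1}$$

Put $U^n=(\varphi^n-\varphi^{n-1})/k$. Let $v^0\in S_h$ with $0\le v^0\le1$. Let $Y^n$ solve the state equation in (3.1) with this control and $y^0=2\rho v^0-\rho$. Define $v^n$ and $y_d^n$ by

$$Y^n=2\rho v^n+\varphi^n,\qquad y_d^n=2\rho v^n+e^n.\tag{4.2}$$

The $v^n$ satisfy (2.2) with zero load. So $v^n\ge0$, the maxima $M_n=\max_iv_i^n$ do not increase, and $\sum_im_iv_i^n$ is constant.

**Lemma 4.1.** *With $P^{n-1}=-\lambda U^n$, these functions solve (3.1). Moreover, $(Y,U)$ is the unique minimizer of $\frac k2\sum_n(\|Y^n-y_d^n\|_{L^2}^2+\lambda\|U^n\|_{L^2}^2)$ among all admissible controls in $S_h$ and corresponding solutions of the discrete state equation.*

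*Proof.* The maximum principle for (4.1) gives $|\varphi^n|\le\rho$. Summing (4.1) then gives $|U^n|\le2T\rho/\lambda$, so the control is admissible. All fluxes vanish for a spatially constant co-state. Its equation reduces to $P^{n-1}-P^n=k(\varphi^n-e^n)$, which is (4.1).

For any competitor, let $\bar U^n$ be the mean of its control and $\tilde\varphi^n=-\rho+k\sum_{l\le n}\bar U^l$. By conservation, the mean of its tracking error is $\tilde\varphi^n-e^n$. By Jensen's inequality its cost is at least

$$\frac{k|\Omega|}2\sum_n\big((\tilde\varphi^n-e^n)^2+\lambda(\bar U^n)^2\big),$$

with equality only if its control and tracking error are spatially constant. The normal equations of this strictly convex functional are (4.1). ∎

Suppose that $e^n=-\rho$ for $t^n\le s$ and $e^n=-\rho+a$ afterwards. As $k\to0$, the three-point scheme (4.1) converges uniformly to the solution of the corresponding two-point problem. Thus

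$$\varphi^n=-\rho+a\,g_s(t^n)+o(1)\quad(t^n\le s),\qquad g_s(t)=\frac{\sinh(\kappa t)\sinh(\kappa(T-s))}{\cosh\theta}.\tag{4.3}$$

### 4.2. Decay of a narrow peak

Let $v^0$ vanish at all nodes with $|x_i-x_*|>2h$, for some point $x_*$. Fix $\eta\in(0,\frac12)$. By conservation, at most $I\le C/\eta$ nodes satisfy $v_i^n>\eta$, where $I\ge1$ is independent of $h$ and $n$. Let $L$ be the Lipschitz constant of $\mathbf b$.

**Lemma 4.2.** *Let $0<\nu\le1$ and $R>0$. Suppose that in all steps $\sum_jw_{ij}\le C_0\nu m_i$ whenever $|x_i-x_*|\le R+Ih$. Put $\alpha=\log(1+1/(2C_0))$ and $n_0=\lceil1/\nu\rceil$.*

*(i) If $|x_i-x_*|\ge R$, then $v_i^n\le\exp(\nu n+2\alpha-\alpha R/h)$.*

*(ii) Suppose that the velocity is the same in steps $m+1,\dots,m+n_0$, and that its modulus is at least $\beta$ for $|x-x_*|\le R$, where $\beta\ge2LIh$ and $k\beta\ge c_0\nu h$. Suppose also that $v_i^{m+n_0}\le\eta$ for $|x_i-x_*|\ge R$. Then*

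$$(M_{m+n_0}-\eta)_+\le(1-\xi)(M_m-\eta)_+,$$

*where $\xi\in(0,1)$ depends only on $\eta,C_0,c_0$ and the mesh constants.*

*Proof.* (i) Let $\Phi_i=\exp(2\alpha-\alpha\min(|x_i-x_*|,R)/h)$. Then $\Phi\ge v^0$ and $|\Phi_j-\Phi_i|\le\Phi_i/(2C_0)$ for $j\sim i$. The difference vanishes if $|x_i-x_*|>R+h$. So $(1-\nu/2)^{-n}\Phi$ is a supersolution of the linear M-matrix equations (2.2). Finally, $(1-\nu/2)^{-1}\le e^\nu$.

(ii) Fix a node $x_{i_0}$ with $|x_{i_0}-x_*|\le R$. Let $\mathbf e$ be the direction of $\mathbf b(x_{i_0})$, and $\ell(x)=\mathbf e\cdot(x-x_{i_0})$. Let $S\ni i_0$ be a connected set of at most $I$ nodes, and $\chi=\sum_{i\in S}\phi_i$. On $\operatorname{supp}\chi$ we have $\mathbf b\cdot\mathbf e\ge\beta/2$ and $|\ell|\le Ih$. Since $\mathbf T$ is skew-symmetric with zero row sums,

$$c\beta h^2\le(\mathbf b\cdot\nabla\ell,\chi)=\sum_{i\in S,\,j\notin S}\tau_{ij}\big(\ell(x_i)+\ell(x_j)\big),\qquad\sum_{i\in S,\,j\notin S}\tau_{ij}=0.$$

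Hence $\sum_{i\in S,j\notin S}l_{ij}=\sum_{i\in S,j\notin S}|\tau_{ij}|\ge c\beta h/I$. Some edge from $i\in S$ to $j\notin S$ therefore has

$$w_{ij}\ge kl_{ij}\ge c_1\nu m_i$$

in all $n_0$ steps, with $c_1$ depending only on $c_0$, $I$ and the mesh constants. Starting from $S=\{i_0\}$, add nodes along such edges until one has $v^m\le\eta$. This gives a directed path of such edges, of length $s\le I$, from $i_0$ to that node. Number its nodes $j_0,\dots,j_s=i_0$ from the far end.

We may assume $M_m>\eta$. Put $d_i^n=M_m-v_i^{m+n}\ge0$. Then $d_{j_0}^0\ge M_m-\eta$, and (2.2) gives

$$(1+C_0\nu)d_{j_p}^n\ge d_{j_p}^{n-1}+c_1\nu\,d_{j_{p-1}}^n,$$

where the last term is omitted for $p=0$. By induction on $p$,

$$(1+C_0\nu)^{n+p}d_{j_p}^n\ge\frac{(c_1\nu n)^p}{p!}(M_m-\eta).$$

Since $1\le\nu n_0\le2$, we obtain $d_{i_0}^{n_0}\ge\xi(M_m-\eta)$. The nodes outside the disc are covered by hypothesis. ∎

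### 4.3. The overshoot

**Theorem 4.1.** *Fix the velocity $\mathbf b$, and let $S_h$ be the full space. In each of the following cases, for all sufficiently small $h$ and $k$, there are data of size $\rho$ and a solution of (3.1) with $\max_{n,i}Y_i^n\ge\Gamma\rho$. This solution is the unique minimizer of the discretized cost.*

*(a) The velocity vanishes for $t\le t_*$, where $0<t_*<T$. It has no zero in $\overline B\times(t_*,t_*+\epsilon_0]$, for some disc $B\subset\Omega$ and some $\epsilon_0>0$. The step sizes satisfy $c_2h\le k\le c_3h$ with fixed $c_2,c_3>0$, and $\Gamma$ is any number with*

$$\Gamma<2-\frac{\cosh(\kappa(T-2t_*))}{\cosh\theta}.$$

*(b) The velocity is steady and not identically zero, and the mass is lumped. Here $\Gamma>1$ is a constant depending only on $\mathbf b,T,\lambda,\gamma$ and the mesh constants.*

*Proof.* We use (4.2) and Lemma 4.1. The estimates of Lemma 4.2 hold for all admissible correction factors, so the $e^n$ can be chosen in advance.

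(a) Let $B$ have centre $x_*$ and radius $R$. Take $v^0=\phi_{i_*}$, where $x_{i_*}$ is a node nearest to $x_*$. By Lemma 2.1(iii), $v^n=v^0$ for $t^n\le t_*$.

Apply Lemma 4.2 from the last such level on, with $\nu=1$. By (2.2), $C_0$ is independent of $h$. Let $0<\epsilon<\min(\epsilon_0,\alpha c_2R,T-t_*)$. For small $h$, part (i) gives $v^n\le\eta$ at the nodes outside $B$ up to time $t_*+\epsilon$.

On $\overline B\times[t_*+\epsilon/2,t_*+\epsilon]$ the speed has a positive lower bound. So part (ii) applies to every step in this interval, with a fixed $\xi$. The number of these steps tends to infinity. Hence $M_n\le2\eta$ for $t^n>t_*+\epsilon$ and small $h$.

Choose $e^n=-\rho$ for $t^n\le t_*+\epsilon$ and $e^n=(1-4\eta)\rho$ afterwards. Then the data have size $\rho$. At the last level with $t^n\le t_*$, (4.3) gives

$$Y_{i_*}^n=\rho\big(1+(2-4\eta)g_{t_*+\epsilon}(t_*)+o(1)\big).$$

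Now take $\eta$ and $\epsilon$ small, and note that $1+2g_{t_*}(t_*)$ is the stated bound.

(b) The field vanishes at an interior extremum of its stream function. Let $K$ be a large constant, fixed below. By continuity, for small $h$ there is a point $x_*$ with $|\mathbf b(x_*)|=Kh$. Then

$$\tfrac12Kh\le|\mathbf b(x)|\le\tfrac32Kh\qquad\text{for }|x-x_*|\le Kh/(2L).$$

Let $v^0=1$ at the node $x_{i_*}$ nearest to $x_*$ and at its neighbours, and $v^0=0$ at the other nodes.

In Lemma 4.2 take $\eta=\frac14$, $\nu=Kk$, $\beta=Kh/2$ and $c_0=\frac12$. Because the mass is lumped, $C_0$ is independent of $K$ at all nodes whose patch lies in the above disc. So $\alpha$ and $\xi$ are independent of $K$. We choose, in this order:

- an integer $s$ with $(1-\xi)^s\le\frac14$;
- $R=R_0h$ with $\exp(2s+2\alpha-\alpha R_0)\le\frac14$;
- $K\ge\max\{4L(R_0+I+1),\,4s/T\}$.

For $k\le1/K$, the lemma applies to $s$ consecutive blocks of $n_0$ steps. They end no later than $2s/K\le T/2$. Hence $M_n\le\frac12$ for $t^n\ge T/2$. Choose $e^n=-\rho$ for $t^n\le T/2$ and $e^n=0$ afterwards. The data again have size $\rho$.

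By (2.2), $1-v_j^n\le C_0Kt^n$ at the neighbours of $x_{i_*}$. Using (2.2) once more gives $1-v_{i_*}^n\le(C_0Kt^n)^2$. Thus, for $t^n\le T/2$,

$$Y_{i_*}^n\ge\rho\big(1+g_{T/2}(t^n)-2(C_0Kt^n)^2-o(1)\big).$$

Since $g_{T/2}'(0)>0$, evaluating near a small fixed time proves the claim. ∎

**Remark 4.1.** For $t_*=T/2$ the bound in (a) is $2-\operatorname{sech}\theta$. As $\lambda\to0$, the overshoot approaches half the length of the interval $[-\rho,\rho]$. For $T=\frac12$ and $\lambda=1$, the values used in the experiments of [11], we have $2-\operatorname{sech}\theta\approx1.113$ and $\Lambda\approx1.279$. The data in Theorem 4.1 vary on the scale of the mesh, so there is no conflict with error estimates for smooth solutions.

## 5. A bound-preserving scheme

### 5.1. A cooperative form of the optimality conditions

Define

$$z=y-\frac p{T-t}.$$

Substituting $p=(T-t)(y-z)$ into (1.3) gives

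$$Dy=u,\qquad-Dz+\frac{z-y_d}{T-t}=-u,\qquad u=\Pi\Big(\frac{T-t}\lambda(z-y)\Big).\tag{5.1}$$

The control now moves $y$ towards $z$ forward in time, and $z$ towards $y$ backward in time. The substitution resembles the Riccati transformation [10], but its coefficient is fixed, and it remains valid under the control constraints.

We apply the limiter to $z$ instead of $p$. With $s_n=T-t^n$, $Y^0=y^0$ and $Z^N=y_d^N$, we seek $Y^n,Z^n,U^n\in S_h$, $1\le n\le N$, such that

$$\begin{aligned}&Y^n\text{ is obtained from }Y^{n-1}\text{ with velocity }\mathbf b^n\text{ and load }m_iU_i^n,\\&Z^n\text{ is obtained from }Z^{n+1}\text{ with velocity }-\mathbf b^n\text{ and load }m_i\Big(\frac{y_{d,i}^n-Z_i^n}{s_n}-U_i^n\Big)\quad(n<N),\\&U_i^n=\Pi\big(s_n(Z_i^n-Y_i^n)/\lambda\big).\end{aligned}\tag{5.2}$$

The discrete co-state is $P^n=s_n(Y^n-Z^n)$.

### 5.2. Maximum principle and error estimate

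**Theorem 5.1.** *Let $S_h$ be either space. For all $h,k,\lambda$ and all velocities, (5.2) has a solution. If $y^0$ and all $y_d^n$ take values in $[\underline m,\overline m]$, then so do $Y^n$ and $Z^n$, for every solution.*

*Proof.* Suppose that the maximum of all $Y_i^n$ and $Z_i^n$ exceeds $\overline m$. It is then attained only at free nodes, and not by $Y^0$ or $Z^N$.

If some $Z_i^n$ attains it, the left side of its equation (2.2) is nonnegative. But $U_i^n\ge0$ and $y_{d,i}^n<Z_i^n$, so the load is negative, a contradiction.

Otherwise take the first $n$ at which some $Y_i^n$ attains it. The left side of (2.2) is positive, while $U_i^n\le0$, again a contradiction. The lower bound is symmetric.

These bounds persist when $\bar f$, $\bar g$ and $U$ are multiplied by a parameter in $[0,1]$. At parameter $0$ the system is linear and nonsingular, so the Brouwer degree gives a solution. ∎

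The order $h^{1/2}$ below is the usual one for arbitrary correction factors, and we treat the stabilization term as in [2, 6].

**Theorem 5.2.** *Let the mass be lumped, and let the discrete data be nodal interpolants. Assume that $y,z\in W^{2,\infty}(\Omega\times(0,T))$, and that they vanish on $\partial\Omega$ if $S_h$ is the Dirichlet space. Then every solution of (5.2) satisfies*

$$\max_{1\le n\le N}\big(\|Y^n-y^n\|_{L^2}+\|P^n-p^n\|_{L^2}+\|U^n-u^n\|_{L^2}\big)\le C(h^{1/2}+k),$$

*where $y^n=y(\cdot,t^n)$ and likewise for $p,u$. The constant is independent of $h$, $k$ and the correction factors, and $\lambda$ need not be large.*

*Proof.* Let $I_h$ be the nodal interpolant and $(V,\chi)_h=\sum_im_iV_i\chi_i$. Put

$$e^n=Y^n-I_hy^n,\qquad\zeta^n=Z^n-I_hz^n,\qquad\upsilon^n=U^n-I_hu^n.$$

By (5.1), $y_d$ is Lipschitz and $z(\cdot,T)=y_d(\cdot,T)$. So $e^0=\zeta^N=\upsilon^N=0$.

We have $(\mathbf b\cdot\nabla I_hy,\phi_i)=m_i\big((\mathbf b\cdot\nabla y)(x_i)+O(h)\big)$. Subtracting (5.1) at the nodes from (5.2) therefore gives, for $\chi\in S_h$,

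$$k^{-1}(e^n-e^{n-1},\chi)_h+(\mathbf b^n\cdot\nabla e^n,\chi)+d^n(Y^n,\chi)=(\upsilon^n+R^n,\chi)_h,$$

where $\|R^n\|_\infty\le C(h+k)$ and

$$d^n(V,\chi)=\sum_{i<j}(1-\mathfrak a_{ij})|\tau_{ij}|(V_i-V_j)(\chi_i-\chi_j).$$

This form is positive semidefinite, so $d^n(Y^n,e^n)\ge-\frac14d^n(I_hy^n,I_hy^n)\ge-Ch$. Taking $\chi=e^n$, and arguing in the same way for $\zeta^n$ with $n<N$, we get

$$\begin{aligned}\tfrac12\|e^n\|_h^2-\tfrac12\|e^{n-1}\|_h^2&\le k(\upsilon^n+R^n,e^n)_h+Ckh,\\ \tfrac12\|\zeta^n\|_h^2-\tfrac12\|\zeta^{n+1}\|_h^2&\le k(-\upsilon^n+\hat R^n,\zeta^n)_h+Ckh.\end{aligned}\tag{5.3}$$

Here $\|\hat R^n\|_\infty\le C(h+k)$, and we dropped the nonnegative term $k\|\zeta^n\|_h^2/s_n$.

Let $E^2=k\sum_n\|\upsilon^n\|_h^2$ and $\mathcal M=\max_n\|e^n\|_h+\max_n\|\zeta^n\|_h$. Summing the two inequalities separately gives

$$\mathcal M\le C(E+h^{1/2}+k).$$

Since $\Pi$ is nondecreasing and $1$-Lipschitz, $\upsilon_i^n(\zeta_i^n-e_i^n)\ge(\lambda/T)(\upsilon_i^n)^2$. Adding all inequalities (5.3) therefore gives

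$$(\lambda/T)E^2\le C\big(h+(h+k)\mathcal M\big).$$

Together these yield $E+\mathcal M\le C(h^{1/2}+k)$. The claim follows from $|\upsilon_i^n|\le(T/\lambda)|\zeta_i^n-e_i^n|$, the definition of $P^n$ and the interpolation estimates. ∎

**Remark 5.1.** If diffusion $-\mu\Delta y$ is added to (1.2), the same substitution gives

$$-Dz-\mu\Delta z+\frac{z-y_d}{T-t}=-u-2\mu\Delta y.$$

The last term is not cooperative, and we claim no analogue of Lemma 1.1 for $\mu>0$. This formula also indicates the difference between the two schemes. Limiting $p$ brings the numerical diffusion of the state into the equation for $z$, whereas (5.2) leaves it out.

## 6. Conclusions

For the transport control problem (1.1)–(1.2), discrete maximum principles for the state and the co-state do not give one for the optimal state. Uniformly in the velocity and as $h,k\to0$, they give exactly the amplification factor $2\sec(T/\sqrt\lambda)-1$, and no bound once $\lambda\le4T^2/\pi^2$. In the two cases of Theorem 4.1, an overshoot persists under refinement for a fixed flow. Limiting $y-p/(T-t)$ in place of $p$ restores the maximum principle without any condition on $h$, $k$ or $\lambda$.

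We have not treated flows with inflow and outflow boundaries, or fixed steady flows with a limited consistent mass matrix. For (5.2), uniqueness with nonlinear limiters and higher convergence orders for particular limiters remain open.
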